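# Valid Inference from Synthetic Time-to-Event Data: From Calibration to the Exact Rate of Copying

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic patient records are meant to support analyses that the data holder did not foresee, without showing real patients. A generator can be calibrated to a prespecified analysis, and resampling the original records supports every analysis. We determine how much of this resampling is unavoidable. Suppose that $d$-dimensional records have a density of Hölder smoothness $s$, and that the synthetic data must estimate the mean of every function of smoothness $t\le d/6$ at the root-$n$ rate. If $s+t>d/2$, no copying is needed. If $s+t<d/2$, then under a generic law every generator must place a positive fraction of its output polynomially closer to the training records than fresh data would lie. Apart from countably many boundary values of $s$, we find the smallest fraction exactly. It is always one of $1,\frac12,\frac13,\dots$, and an explicit generator attains it. For Cox regression on Lipschitz functions of $p\ge5$ covariates, the sharp threshold is $s=p/2-1$. Above it, one generator that does not copy is calibrated for all such models. Below it, every consistent generator that does not copy has a fixed true null hypothesis whose variance-corrected test rejects with probability tending to one along a subsequence.

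## 1 Introduction

Hospitals and trial sponsors increasingly share synthetic records in place of patient data. Such a release makes two promises. Analyses of the synthetic data should be statistically valid, and the synthetic records should be new. The second promise is commonly checked through the distance from each synthetic record to the closest training record.

Liu, Zhao and Li (2026) study the first promise for censored survival data. They show that a small Wasserstein error controls the Cox coefficient but does not make tests valid. Validity follows from a variance correction together with a *score calibration* condition, under which the generator reproduces the original Cox estimate up to a negligible error. They enforce this condition by an exponential tilt toward the original estimate, and they identify the need for that estimate as a limitation.

The limitation matters because an analyst usually chooses a model after the release. One would like a generator that is calibrated for all reasonable analyses at once. The empirical distribution is such a generator, but it breaks the second promise completely. The question is therefore how small the fraction of copied records can be. We answer it with three results.

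**Irreducible copying.** Below a smoothness threshold, root-$n$ accuracy forces a fixed fraction of the synthetic records to be near-copies of real ones. The result covers all generators and needs only pointwise asymptotic accuracy, one law and one analysis at a time.

**The exact copy rate.** We construct a generator that attains the lower bound. The optimal fraction is a step function of the smoothness, with values $1/k$. The optimal generator copies only patients who belong to unusually tight clusters of $k$ patients.

**A sharp threshold for Cox inference.** We determine when score calibration can hold for all Lipschitz Cox models without copying covariates. Below the threshold, the variance-corrected test fails as badly as possible.

Section 2 gives the setting and earlier work. Section 3 determines the copy rate, Section 4 treats Cox regression, and Section 5 discusses limitations. All proofs are in Appendix A.

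## 2 Background and Related Work

### 2.1 Problem Setup and Notation

A record is $D=(X,Y,\Delta)$, with covariates $X\in[0,1]^p$, follow-up time $Y\in[0,1]$ and event indicator $\Delta$. There are three *strata*: events, records censored during follow-up, and records censored at the horizon $\tau=1$. The record space $\mathcal Z$ is accordingly the disjoint union of two copies of $[0,1]^{p+1}$ and one copy $S_\tau$ of $[0,1]^p$.

Let $C^s$ be the Banach space of functions that are Hölder of order $s>0$ on each stratum. For integer $s$ we require derivatives of order $s-1$ to be Lipschitz, so $C^1$ is the space of Lipschitz functions. Let $\mathcal P^s$ be the set of laws whose density $\rho$ is strictly positive and lies in $C^s$, with the $C^s$ topology. This is a Baire space. A property holds for *generic* $P$ if it holds on a countable intersection of dense open sets.

The original records $D_1,\dots,D_n$ are i.i.d. from $P$, with empirical distribution $P_n$. A *generator* is any sequence of randomized algorithms that turn these records into a probability measure $\widehat P_n$ on $\mathcal Z$. The empirical distribution of $m$ draws from $\widehat P_n$ is $\widehat P_{n,m}$. We write $Pf=\int f\,dP$.

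**Definition 1 (Validity and calibration).** A generator is *$t$-valid* if
$$\widehat P_nf-Pf=O_p(n^{-1/2})\qquad\text{for each }P\in\mathcal P^s\text{ and each }f\in C^t .$$
It is *$t$-calibrated* if $\widehat P_nf-P_nf=o_p(n^{-1/2})$ for each such pair.

The function $f$ plays the role of the influence function of an analysis. The case $t=1$ corresponds to the linear analyses that are stable under the Wasserstein distance $W_1$.

Validity is a minimal requirement. If $m\ge n$ and Wald intervals based on the corrected scale $s_{n,m}=(n^{-1}+m^{-1})^{1/2}$ cover each $Pf$ asymptotically at every nominal level, then $\widehat P_{n,m}$ is itself a $t$-valid generator. Our lower bound assumes only validity, while our construction achieves calibration.

**Definition 2 (Copy rate).** Fix a stratum $S=[0,1]^d$. For $z\in S$, let $N_r(z)$ be the number of original records in $S$ within distance $r$ of $z$. The copy rate at radius $r$ is
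$$\mathrm{Copy}_n(r)=\widehat P_n\{z\in S:N_r(z)\ge1\}\big/\widehat P_n(S).$$

Fresh data from $P$ have copy rate $O(nr^d)$. A rate that stays positive at a radius $r\ll n^{-1/d}$ is therefore not a coincidence.

### 2.2 Related Work

**Inference from synthetic data.** The scale $s_{n,m}$ goes back to Raab, Nowok and Dibben (2016). Awan and Cai (2025) preserve an efficient estimator in a parametric model. Decruyenaere et al. (2024) and Liu, Zhao and Li (2026) adjust flexible generators toward chosen targets. The preprint *Semiparametric Regression with Synthetic Data* (2026) studies when distributional accuracy suffices for a downstream regression. Randrianarisoa, Steinberger and Szabó (2025) construct multi-purpose releases under local privacy.

**Plug-in density estimation.** Bickel and Ritov (2003) ask when a rate-optimal density estimator also estimates many functionals efficiently, and show that this fails for classes that are too large. Kernel smoothing at bandwidth $h$ has bias of order $h^{s+t}$ against a $C^t$ function (Giné and Nickl, 2008). Our result for $s+t>d/2$ is essentially this undersmoothing argument. The new part is the regime $s+t<d/2$.

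**Copying and disclosure.** Meehan, Chaudhuri and Dasgupta (2020) and Bhattacharjee, Dasgupta and Chaudhuri (2023) define and test data copying. The price of novelty in generative sampling is the subject of the preprint *Copying Up to Coincidence* (2026). Reconstruction and tracing attacks show that many accurate statistics leak information (Dinur and Nissim, 2003; Dwork et al., 2015), a point made for synthetic data by Kulynych et al. (2026). Brown et al. (2021) give learning problems that require memorization. These leakage results concern information that can be extracted from an output. Ours locates the released records themselves, in fixed dimension and under a fixed law. We know of no earlier determination of the optimal fraction.

**Techniques.** The lower bound uses random-sign perturbations from functional estimation (Birgé and Massart, 1995) and correlates the output with hidden signs, as tracing arguments do. One step adapts Bakhvalov's (1959) bound for randomized quadrature. The construction cancels bias with products of independent kernel estimates, in the spirit of Robins et al. (2008).

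## 3 The Optimal Copy Rate

Throughout this section, $S$ is a stratum of dimension $d\ge6t$, and $\sigma=s+t$. When $\sigma<d/2$, define
$$\gamma=(d-2\sigma)\max\Big\{\frac1{2\sigma},\ \frac{d+2}{4(d+\sigma)}\Big\},\qquad r_*=n^{-(1+\gamma)/d},\qquad \theta=\frac{2t}{(d+2t)\gamma}. \tag{1}$$
The first entry attains the maximum exactly when $\sigma\le2$.

### 3.1 Irreducible Copying

**Theorem 1 (Irreducible copying).** *Let $d\ge6t$ and $\sigma<d/2$. For every $t$-valid generator, generic $P\in\mathcal P^s$, and every $\kappa<1/(2\sigma)$,*
$$\mathrm{Copy}_n(n^{-\kappa})\ \ge\ \frac1{\lfloor\theta\rfloor+1}-o_p(1).$$
*If the validity bound is uniform over the unit ball of $C^t$ and locally uniform in $P$, this holds for every $P\in\mathcal P^s$.*

Since $1/(2\sigma)>1/d$, the radius can be polynomially smaller than the distance from a fresh record to the training set.

**Remark 1.** Under pointwise validity, "generic" cannot be replaced by "every". A generator could test for one particular law $P_0$, output $P_0$ if the test accepts, and output $P_n$ otherwise.

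The proof explains why reciprocals of integers appear. Validity forces a synthetic record to have, on average, at least one original record within distance about $r_*$. A synthetic record placed on a cluster of $k$ originals counts $k$ times, so a fraction $1/k$ of such records meets the requirement. However, there are only about $n^{1-(k-1)\gamma}$ such clusters, and root-$n$ accuracy forbids putting positive mass on fewer than about $n^{d/(d+2t)}$ locations. Clusters of size $k$ can therefore be used only if $k-1\le\theta$.

### 3.2 A Cluster Generator

If $\theta\le1$, we release $P_n$. Suppose that $k=\lceil\theta\rceil\ge2$. Put $L=\log n$, fix a small $\eta>0$, and define
$$r=n^{-\eta}r_*,\qquad H=n^{-(1-\eta)/d},\qquad b=n^{-1/(d+2t)},\qquad h=\begin{cases}H,&\sigma\le2,\\ n^{-3/(2(d+\sigma))},&\sigma>2.\end{cases}$$
These satisfy $r<h\le H<b$.

We use two smooth symmetric kernels supported in the unit ball. The first is a probability density, and $K$ denotes convolution with it at bandwidth $r$. The second has integral one and vanishing moments of orders $1,\dots,\lceil\sigma\rceil$, and $\Phi_v$ denotes convolution with it at bandwidth $v$. Let $\chi$ be a smooth cutoff on $S$ with values in $[0,1]$. It vanishes within $1/L$ of the boundary, equals one beyond distance $2/L$, and has derivatives bounded by powers of $L$. Set $\chi=0$ on the other strata.

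**Algorithm 1 (Cluster generator).**

1. *Split.* Form $G=O(L^3)$ disjoint groups of records with independent $\mathrm{Poisson}(n/(2G))$ sizes. A group defines the measure $\mathsf P=(2G/n)\sum_{i\in\text{group}}\delta_{D_i}$. Below, every occurrence of $\mathsf P$ or $R$ uses new groups.

2. *Estimate the reciprocal density.* Let $\hat q_1,\hat q_2,\dots$ be copies of $K\Phi_H\mathsf P$ clipped to $[1/L,L]$, and put
$$R=\frac1L\sum_{l=0}^{\lceil L^3\rceil}\prod_{j=1}^l\Big(1-\frac{\hat q_j}L\Big).$$

3. *Copy clustered records.* Define the atomic measure
$$A=\frac1k\Big\{\prod_{j=1}^{k-1}(R\cdot K\mathsf P)\Big\}\,\mathsf P .$$

4. *Generate new records.* With $V=R\cdot(I-K)\Phi_H\mathsf P$, define the density
$$B=\Big(1-\frac1k\Big)\Big[\Phi_H\mathsf P+\{I-(1+V)K\}\,\Phi_h(I-\Phi_H)\mathsf P\Big].$$

5. *Calibrate at the coarse scale.* Identifying densities with measures, put
$$\widetilde Q=P_n+\chi\,(I-\Phi_b)(A+B-P_n).$$

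**Output:** $\widetilde Q$ normalized to mass one. If the groups need more than $n$ records, or $\widetilde Q$ is not a nonzero positive measure, output $P_n$.

When $\sigma>d/2$, we use the same algorithm with $A=0$ and $B=\Phi_H\mathsf P$.

### 3.3 Optimality

**Theorem 2 (Calibration with minimal copying).** *Let $d\ge6t$ and $\sigma\ne d/2$. For small enough $\eta$, the generator of Section 3.2 is $t$-calibrated. For every $P\in\mathcal P^s$ and every sequence $0\le r_n=o(n^{-1/d})$,*
$$\mathrm{Copy}_n(r_n)\xrightarrow{p}\begin{cases}1/\lceil\theta\rceil,&\sigma<d/2,\\0,&\sigma>d/2.\end{cases}$$

The algorithm modifies a single stratum, so it can be applied to several strata at once. At $\sigma=d/2$, running it with a slightly smaller $s$ makes the copy rate arbitrarily small.

**Corollary 1 (Exact copy rate).** *Let $d\ge6t$ and $\sigma<d/2$, and suppose that $\theta$ is not an integer. At every radius $n^{-\kappa}$ with $1/d<\kappa<1/(2\sigma)$, the smallest copy rate that a $t$-valid generator can have under generic $P$ is $1/\lceil\theta\rceil$. The same is true for $t$-calibrated generators.*

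For Lipschitz analyses and $d=6$, the optimal rate is as follows.

| Smoothness $s$ | $(0,\frac{25}{17})$ | $(\frac{25}{17},\frac{19}{11})$ | $(\frac{19}{11},\frac{89}{49})$ | $\cdots$ | $(2,\infty)$ |
|---|---|---|---|---|---|
| Optimal copy rate | $1$ | $1/2$ | $1/3$ | $\cdots$ | $0$ |

With 13 continuous covariates, as in the NHANES study of Liu, Zhao and Li, the event stratum has $d=14$. For Lipschitz analyses, the optimal rate is then one for $s<5.67$ and zero for $s>6$.

**Remark 2.** Theorem 1 also limits distributional fidelity. On the event stratum, $\widehat P_n$ puts a fixed mass within $o(n^{-1/d})$ of the data, whereas $P$ puts mass $O(c^d)$ within $cn^{-1/d}$ of the data. Hence $W_1(\widehat P_n,P)\gtrsim n^{-1/d}$ with probability tending to one. A valid generator thus cannot reach the minimax rate $n^{-(s+1)/(2s+d)}$ (Niles-Weed and Berthet, 2022).

## 4 Theory for Cox Regression

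### 4.1 Cox Model Setup

We now suppose that the analyst only fits Cox models, but may choose any Lipschitz feature vector $W=\varphi(X)$ after the release. For a law $P$, put
$$S_P^{(j)}(\beta,y)=P\big[\mathbf 1(Y\ge y)e^{\beta^\top W}W^{\otimes j}\big],\qquad \overline W_P=S_P^{(1)}/S_P^{(0)},\qquad F_P(y)=P(Y\le y,\Delta=1).$$
The score is $U_P(\beta)=P[\Delta\{W-\overline W_P(\beta,Y)\}]$, its root is $\beta(P)$, and $J_P=-\nabla U_P$. We consider models for which the root exists and $J_P$ is nonsingular there. As in Liu, Zhao and Li (2026), proportional hazards need not hold. At $\beta=\beta(P)$, define
$$\xi_P(D)=\Delta\{W-\overline W_P(Y)\}-e^{\beta^\top W}\int_{[0,Y]}\frac{W-\overline W_P(y)}{S^{(0)}_P(y)}\,dF_P(y),$$
together with $\psi_P=J_P^{-1}\xi_P$ and $\Sigma(P)=P[\psi_P\psi_P^\top]$. The *corrected test* of $\beta_j(P)=b_j^0$ rejects when
$$|\beta_j(\widehat P_{n,m})-b_j^0|>z_{1-\alpha/2}\,s_{n,m}\,\Sigma_{jj}(\widehat P_{n,m})^{1/2}.$$

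Features depend on covariates alone, so the relevant copy rate is
$$\mathrm{Copy}^X_n(r)=\widehat P_n\{\min_i|X-X_i|\le r\}.$$
A generator is *consistent* if $\widehat P_nf\xrightarrow{p}Pf$ for all continuous $f$ on $\mathcal Z$ and all $P\in\mathcal P^s$.

### 4.2 Validity of Corrected Inference without Copying

**Theorem 3 (Sharp threshold for Cox inference).** *Let $p\ge5$ and $m=m_n\ge n$.*

*(i) **Above the threshold.** If $s>p/2-1$, there is a generator with the following properties under every $P\in\mathcal P^s$. First, $\mathrm{Copy}^X_n(r_n)\xrightarrow{p}0$ whenever $r_n=o(n^{-1/p})$. Second, for every Lipschitz Cox model,*
$$\beta(\widehat P_n)-\beta(P_n)=o_p(n^{-1/2}),\qquad U_{\widehat P_n}\{\beta(P_n)\}=o_p(n^{-1/2}).$$
*If $\Sigma_{jj}(P)>0$, the corrected test has asymptotic level $\alpha$. If also $m/n\to\infty$, then under the null it agrees with the original-data test with probability tending to one.*

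*(ii) **Below the threshold.** Let $s<p/2-1$. Consider a consistent generator such that, for some $\kappa<1/(2s+2)$, $\mathrm{Copy}^X_n(n^{-\kappa})\xrightarrow{p}0$ under every $P\in\mathcal P^s$. Then there are a fixed $P\in\mathcal P^s$ and a fixed nonconstant scalar Lipschitz feature such that $\beta(P)=0$ and*
$$\limsup_{n\to\infty}\ \Pr\nolimits_P(\text{the corrected test rejects }\beta(P)=0)=1.$$

Part (i) establishes the score calibration condition of Liu, Zhao and Li for all these models with one release, and no original-data Cox estimate is needed. Part (ii) shows that below the threshold, no architecture or training method can do this without copying.

## 5 Discussion

We have determined how much a synthetic release must copy if it is to support analyses chosen after the release. Some questions remain.

**Boundary cases.** When $\theta$ is an integer, we show only that the optimal rate lies between $1/(\theta+1)$ and $1/\theta$. We do not determine the rate for $t>d/6$, or the behavior of Cox inference at $s=p/2-1$.

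**Scope of the lower bounds.** The lower bounds use the richness of a Hölder class of analyses. They do not apply to a finite list of models, for which targeted calibration remains available. They are also asymptotic, and they assume a density of full dimension on each stratum.

**Copying and privacy.** Near-copies are a direct form of disclosure, but their absence is not a privacy guarantee. We do not claim that our generators are differentially private.

## Appendix A Proofs

Write $Q=\widehat P_n$. The symbol $\lesssim$ hides constants independent of $n$, and $\preceq$ also hides powers of $\log n$. The letter $c$ denotes a small positive constant that may change between occurrences.

Put $\gamma_0=d/(2\sigma)-1$, so that $\gamma\ge\gamma_0$. Since $d\ge6t$ gives $2t/(d+2t)\le1/4$,
$$\sigma<2d/5\quad\Longrightarrow\quad\theta\le\frac{2t}{(d+2t)\gamma_0}<1. \tag{2}$$

### A.1 Auxiliary Results

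Call $P$ *regular* if for every $\delta>0$ there are a neighborhood $\mathcal V$ of $P$ and a constant $C$ such that
$$\Pr\nolimits_{P'}\{\sqrt n\,|Qf-P'f|>C\|f\|_{C^t}\}\le\delta\qquad\text{for all }n,\ P'\in\mathcal V,\ f\in C^t .$$
Under the uniformity assumption in Theorem 1, every $P$ is regular.

**Lemma 1 (Local uniformity).** *For a $t$-valid generator, generic $P$ is regular.*

*Proof.* Fix $\delta$. Let $E_l$ be the set of pairs $(P,f)$ such that $\Pr_P(\sqrt n|Qf-Pf|>l)\le\delta/2$ for all $n$. For fixed $n$, the law of $Q$ depends continuously on $P$ in total variation. Also, $Qf-Pf$ is continuous in $(P,f)$, uniformly in $Q$. Thus $E_l$ is closed. By validity, the sets $E_l$, $l\in\mathbb N$, cover $\mathcal P^s\times C^t$.

By Baire's theorem, every nonempty open subset of $\mathcal P^s$ contains a nonempty open $\mathcal V$ such that some $E_l$ contains the product of $\mathcal V$ with a ball in $C^t$. Subtracting the center of the ball and using linearity in $f$ gives the required bound on $\mathcal V$. The union of these sets $\mathcal V$ is open and dense. Now intersect over $\delta=1,\frac12,\frac13,\dots$. ∎

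**Lemma 2 (Hidden perturbations).** *Let $\alpha_1,\dots,\alpha_M$ be uniformly bounded functions with disjoint supports, each of $P$-measure $O(1/M)$. Suppose that $M\ge n^{1+c}$, $a\to0$ and $n^2a^4/M\to0$. For $\varepsilon\in\{\pm1\}^M$, put*
$$dP_\varepsilon=\frac{1+a\sum_j\varepsilon_j\alpha_j}{1+x_\varepsilon}\,dP,\qquad x_\varepsilon=a\sum_j\varepsilon_jP\alpha_j .$$
*There is a prior on $\varepsilon$, with density at most $1+o(1)$ relative to the uniform law, for which data drawn from $P_\varepsilon^n$ have the following properties.*

*(a) Their marginal law is within $o(1)$ of $P^n$ in total variation.*

*(b) Given the data, the signs are independent. With probability tending to one, each support contains $O(1)$ records, and the posterior means satisfy, uniformly in $j$,*
$$\mu_j=a\sum_i\alpha_j(D_i)+O(an/M+a^3).$$

*Proof.* In this proof, expectations over signs are uniform. Take the prior proportional to $w_\varepsilon=(1+x_\varepsilon)^ne^{-nx_\varepsilon}$. For large $n$ we have $e^{-nx_\varepsilon^2}\le w_\varepsilon\le1$, and $\mathbb E\,nx_\varepsilon^2\lesssim na^2/M\to0$. So $\mathbb Ew_\varepsilon\to1$.

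Relative to the product of the uniform law and $P^n$, the joint density is $\mathcal L_\varepsilon/\mathbb Ew_\varepsilon$, where
$$\mathcal L_\varepsilon=\prod_j\Big[e^{-na\varepsilon_jP\alpha_j}\prod_i\{1+a\varepsilon_j\alpha_j(D_i)\}\Big].$$
For an independent copy $\varepsilon'$, put $y=a^2\sum_j\varepsilon_j\varepsilon_j'P\alpha_j^2$. Then
$$P^n(\mathbb E\mathcal L_\varepsilon)^2=\mathbb E\big[e^{-n(x_\varepsilon+x_{\varepsilon'})}(1+x_\varepsilon+x_{\varepsilon'}+y)^n\big]\le\mathbb Ee^{ny}\le e^{Cn^2a^4/M}\to1 .$$
The chi-square divergence therefore tends to zero, which proves (a).

The product form gives posterior independence, with
$$\mu_j=\tanh\Big[\sum_i\operatorname{artanh}\{a\alpha_j(D_i)\}-naP\alpha_j\Big].$$
The probability that some support contains more than $l$ records is $O\{n(n/M)^l\}$, which tends to zero for a large fixed $l$. A Taylor expansion gives (b). ∎

We also need to pass from bounds in probability to conditional moments. Suppose that, given a $\sigma$-field $\mathcal G$, the variable $Z$ is an affine function of independent signs with means in $[-\frac12,\frac12]$. Then $\mathbb E(Z^4\mid\mathcal G)\lesssim\mathbb E(Z^2\mid\mathcal G)^2$. By the Paley–Zygmund inequality, $Z^2\ge\mathbb E(Z^2\mid\mathcal G)/2$ with conditional probability at least an absolute constant. Consequently,
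$$Z=O_p(\delta_n)\quad\Longrightarrow\quad\mathbb E(Z^2\mid\mathcal G)=O_p(\delta_n^2). \tag{3}$$
It suffices that the condition on the means holds with probability tending to one.

### A.2 Proof of Theorem 1 (Irreducible copying)

By Lemma 1, it suffices to treat a regular $P$. Put $k=\lfloor\theta\rfloor+1$. If $\sigma<2d/5$, replace $\gamma$ by $\gamma_0$ in (1) throughout this proof. By (2), this does not change $k$. Let $r=n^\eta r_*$ for a small $\eta>0$.

**Step 1: Response to fine-scale perturbations.** Partition $S$ into $M=h^{-d}$ cubes of side $h$, where
$$h^{-d}\ge n^{1+c},\qquad n^2h^{d+4s}=O(1). \tag{4}$$
For $\alpha,\zeta\in C_c^\infty((0,1)^d)$, let $\alpha_j,\zeta_j$ be their copies on the $j$th cube, with unchanged height. We claim that, under $P$,
$$\int\sum_{i,j}\alpha_j(D_i)\zeta_j(z)\,Q(dz)=\sum_jP(\alpha_j\zeta_j)+O_p(e_n), \tag{5}$$
where $e_n=n^{-1/2}h^{-\sigma}\log n+nh^d+h^{2s}$.

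Apply Lemma 2 with $a=h^s/\log n$. Then $P_\varepsilon\to P$ in $\mathcal P^s$, uniformly in $\varepsilon$. The function $f_\varepsilon=\sum_j\varepsilon_j\zeta_j$ has $C^t$ norm $O(h^{-t})$. Regularity therefore gives
$$(Q-P_\varepsilon)f_\varepsilon=O_p(n^{-1/2}h^{-t})$$
under the joint law of signs, data and output.

Both $x_\varepsilon$ and $Pf_\varepsilon$ are $O_p(h^{d/2})$, and $h^{d/2}\le n^{-1/2}$. Expanding $P_\varepsilon f_\varepsilon$, we obtain
$$Z:=\sum_j\varepsilon_jQ\zeta_j-a\sum_jP(\alpha_j\zeta_j)=O_p(n^{-1/2}h^{-t}).$$
Given the data, $Q$ is independent of $\varepsilon$. By (3), the conditional mean of $Z$ given the data and $Q$ obeys the same bound. Insert the formula for $\mu_j$, use $\sum_j|Q\zeta_j|\le\|\zeta\|_\infty$, and divide by $a$. This gives (5) under the mixture. Since (5) involves only the data and $Q$, Lemma 2(a) transfers it to $P$.

**Step 2: One original record near each synthetic record, on average.** We show that
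$$\int_SN_r\,dQ\ge P(S)-o_p(1). \tag{6}$$
Choose $0\le\zeta\le1$ with $\int\zeta^2$ arbitrarily close to one. If (4) holds and $e_n\to0$, then (5) gives
$$\int\sum_{i,j}\zeta_j(D_i)\zeta_j(z)\,Q(dz)=P(S)\int\zeta^2+o_p(1). \tag{7}$$

Suppose first that $\sigma\le2$ or $\sigma<2d/5$, so that $r_*=n^{-1/(2\sigma)}$. Take $h\asymp r$ with $\sqrt d\,h\le r$. For small $\eta$, condition (4) follows from $d>2\sigma$ and $d>4t$, and $e_n\to0$. The integrand in (7) is at most $N_r(z)$, so (6) follows.

Now suppose that $\sigma>2$ and $\sigma\ge2d/5$. Take $h\asymp n^{-3/(2(d+\sigma))}$. Condition (4) follows from $d>2\sigma$ and $8\sigma-12t\ge d$. Moreover,
$$n^{-1/2}h^{-\sigma}\asymp nh^d\asymp h^{(d-2\sigma)/3},\qquad r_*^2\asymp nh^{d+2}.$$
Since $2s\ge7d/15>(d-2\sigma)/3$, we have $e_n\lesssim nh^d\log n\to0$.

The kernel $\zeta(u)\zeta(v)|u-v|^2$ is a sum of $d+2$ products of a function of $u$ and a function of $v$. Apply (5) to each product and add. The main terms cancel because the kernel vanishes on the diagonal, which leaves
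$$\int\sum_{i,j}\zeta_j(D_i)\zeta_j(z)\,|D_i-z|^2\,Q(dz)=O_p(h^2e_n)=O_p(r_*^2\log n).$$
All terms are nonnegative. Pairs with $|D_i-z|>r$ therefore contribute only $O_p(n^{-2\eta}\log n)$ to (7), and (6) follows again.

**Step 3: The generator cannot concentrate on few locations.** Partition $S$ into cubes $I_j$ of side $b\asymp n^{-1/(d+2t)}$. Let $g_j\ge0$ be rescaled copies of a smooth bump, equal to one on $I_j$ and zero outside the concentric cube of side $3b$.

For uniform signs independent of everything else, $\sum_j\varepsilon_jg_j$ has $C^t$ norm $O(b^{-t})$. Regularity and (3) give
$$\sum_j\{(Q-P)g_j\}^2=O_p(n^{-1}b^{-2t})=O_p(b^d).$$
Also $\sum_j(Pg_j)^2\lesssim b^d$, so $\sum_jQ(I_j)^2=O_p(b^d)$. By the Cauchy–Schwarz inequality, any random union of $o_p(n^{d/(d+2t)})$ balls of radius at most $b$ has $Q$-mass $o_p(1)$.

**Step 4: Counting clusters.** If $N_r(z)\ge k+1$, then $z$ lies within $r$ of a record that has $k$ other records within $2r$. The expected number of such records is
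$$O\{n(nr^d)^k\}=O(n^{1-k\gamma+kd\eta}).$$
Since $k>\theta$, this is $o(n^{d/(d+2t)})$ for small $\eta$. Step 3 gives $Q(N_r\ge k+1)=o_p(1)$.

The same count with a large constant in place of $k$ shows that $\sup_zN_r(z)$ is bounded by a constant with probability tending to one. Hence (6) yields
$$k\,Q(N_r\ge1)\ge P(S)-o_p(1).$$
Finally, $Q(S)\xrightarrow{p}P(S)$, and $r\le n^{\eta-1/(2\sigma)}\le n^{-\kappa}$ for small $\eta$. ∎

### A.3 Proof of Theorem 2 (Calibration with minimal copying)

The case $\theta\le1$ is immediate. Steps 1–5 treat $\sigma<d/2$ with $k=\lceil\theta\rceil\ge2$. By (2), $\sigma\ge2d/5$, and so
$$s>t,\qquad \frac{2s}d+\frac t{d+2t}\ge\frac45-\frac{5t}{4d}>\frac12. \tag{8}$$
Put $T=n(nr^d)^{k-1}$ and $u=n^{kη}/T$. Since $k-1<\theta$, for small $\eta$ we have
$$u\le n^{-c}b^d,\qquad H^{2s}b^t\le n^{-1/2-c}. \tag{9}$$
The definitions of $r$ and $h$ give
$$r^\sigma+r^2h^{\sigma-2}\lesssim n^{-1/2-c},\qquad (r/h)^2\{1+(nh^d)^{-1}\}\lesssim n^{-2\eta}. \tag{10}$$
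Indeed, for $\sigma\le2$ we have $r^\sigma=n^{-1/2-\sigma\eta}$ and $nh^d\ge1$. For $\sigma>2$ we have $r^2=n^{1-2\eta}h^{d+2}$ and $nh^{d+\sigma}=n^{-1/2}$.

The groups need more than $n$ records with exponentially small probability. For the analysis, extend the sample indefinitely, so that the groups are independent Poisson processes and $\mathbb E\mathsf P=P$. We evaluate $A$ and $B$ only at distance at least $1/(2L)$ from the boundary, where no kernel reaches outside $S$. Extend $\rho|_S$ to a compactly supported $C^s$ function on $\mathbb R^d$.

**Step 1: The mean of $A+B$.** Define
$$e=(I-\Phi_H)\rho,\qquad q=K\Phi_H\rho,\qquad w=(\Phi_H\rho)/q .$$
Then $|e|\lesssim H^s$, and $q$ is bounded above and away from zero.

Since $nH^d=n^\eta$, Bernstein's inequality shows that clipping changes the mean of $K\Phi_H\mathsf P$ by less than any power of $1/n$. Summing the geometric series gives
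$$0<R\le L,\qquad \mathbb ER=1/q+O(n^{-1}).$$
By independence and the identity $K\rho=q+Ke$, the mean densities are
$$\mathbb EA=\frac\rho k\Big(1+\frac{Ke}q\Big)^{k-1}+O(n^{-1})=\frac\rho k+\Big(1-\frac1k\Big)wKe+O(H^{2s}),$$
$$\mathbb EB=\Big(1-\frac1k\Big)\{\rho-e+(I-wK)\Phi_he\}+O(n^{-1}).$$
Adding them,
$$\mathbb E(A+B)-\rho=-\Big(1-\frac1k\Big)(I-wK)(I-\Phi_h)e+O(H^{2s}). \tag{11}$$

**Step 2: Bias.** Fix $f\in C^t$ and put $g=(I-\Phi_b)(\chi f)$. Then $\|g\|_\infty\preceq b^t$ and $\|g\|_{C^t}\preceq1$.

The Fourier transform of a compactly supported $C^s$ function has $L^2$ norm $O(2^{-js})$ outside the ball of radius $2^j$. Let $\mathcal M$ be a convolution operator with multiplier $\mathfrak m$, and let $v\in C^t(\mathbb R^d)$ be supported in $S$. The Cauchy–Schwarz inequality on dyadic shells gives
$$\Big|\int v\,\mathcal M\rho\Big|\lesssim\|v\|_{C^t}\sum_{j\ge0}2^{-j\sigma}\sup_{|\omega|\le2^j}|\mathfrak m(\omega)|. \tag{12}$$
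The multipliers of $I-K$ and $I-\Phi_h$ are bounded by constant multiples of $\min\{1,(r|\omega|)^2\}$ and $\min\{1,(h|\omega|)^{\sigma+1}\}$. Hence
$$\Big|\int g\,(I-K)(I-\Phi_h)e\Big|\preceq r^\sigma+r^2h^{\sigma-2}.$$

Next, $w-1=\{(I-K)\Phi_H\rho\}/q$, and the kernel of $(I-K)\Phi_H$ has $L^1$ norm $O(r^2/H^2)$. Since $\rho\in C^t$ by (8), we get $\|(w-1)g\|_{C^t}\preceq r^2/H^2$. Applying (12) again,
$$\Big|\int(w-1)g\,K(I-\Phi_h)e\Big|\preceq h^\sigma r^2/H^2\le r^2h^{\sigma-2}.$$
Together with (9)–(11), these bounds give
$$\mathbb E(A+B)g-Pg=o(n^{-1/2}). \tag{13}$$

**Step 3: Fluctuations.** For a cube $I$ of side $H$, let $M_I=|A+B|(I)$. Let $n_I$ be the number of Poisson points within $3H$ of $I$.

Each $k$-tuple of points contributes $\preceq1/T$ to $A$. The kernels in $B$ have bounded $L^1$ norms, and $|V|\preceq n_I$ on $I$. Since $T\le n$ and $k\ge2$, it follows that $M_I\preceq n_I^k/T$. By independence of the factors, also $\mathbb EM_I\preceq H^d$. The variable $n_I$ is Poisson with mean $O(n^\eta)$, so for each fixed $\ell\ge2$,
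$$\mathbb EM_I^\ell\preceq H^du^{\ell-1}.$$

Cubes more than $6H$ apart depend on disjoint parts of the Poisson processes. Split a grid of such cubes into a bounded number of independent families. To each family apply Rosenthal's inequality,
$$\mathbb E\Big|\sum Z_I\Big|^\ell\lesssim\Big(\sum\mathbb EZ_I^2\Big)^{\ell/2}+\sum\mathbb E|Z_I|^\ell,$$
which holds for independent centered variables. If a bounded function $v$ is supported on grid cubes of total volume $\lambda\ge u$, we obtain
$$\big\|\{A+B-\mathbb E(A+B)\}v\big\|_{L^\ell}\preceq\|v\|_\infty\sqrt{u\lambda}. \tag{14}$$

**Step 4: Calibration.** By symmetry of $\Phi_b$,
$$(\widetilde Q-P_n)f=(A+B-P_n)g.$$
The bias is controlled by (13). By (14) and (9), the fluctuation of $(A+B)g$ has $L^2$ norm
$$\preceq b^t\sqrt u\le n^{-c/2}b^{t+d/2}=n^{-1/2-c/2}.$$
Also $(P_n-P)g=o_p(n^{-1/2})$, since $\|g\|_\infty\to0$. Hence $(\widetilde Q-P_n)f=o_p(n^{-1/2})$. Taking $f=1$ shows that normalization preserves this bound.

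**Step 5: Positivity and the copy rate.** Write
$$\widetilde Q=(1-\chi)P_n+\chi A+\chi\{B-\Phi_b(A+B-P_n)\}.$$
The first two terms are positive measures carried by the original records. We show that the function in braces converges to $(1-1/k)\rho$ in probability, uniformly on the support of $\chi$.

With probability tending to one, every ball of radius $\varrho\in\{2h,3H\}$ has $\mathsf P$-mass $\preceq\varrho^d+1/n$. The kernels of $(I-K)\Phi_h$ and $(I-K)\Phi_H$ are bounded by $O(r^2h^{-d-2})$ and $O(r^2H^{-d-2})$. Thus $|V|\preceq r^2/H^2$, and the second summand in $B$ is
$$\preceq(r/h)^2\{1+(nh^d)^{-1}\}.$$
This tends to zero by (10). Bernstein's inequality on a fine grid gives $\Phi_H\mathsf P\to\rho$ and $\Phi_b(P_n-P)\to0$ uniformly.

By (11), $\Phi_b\{\mathbb E(A+B)-P\}\to0$ uniformly. By (14), the value of $\Phi_b\{A+B-\mathbb E(A+B)\}$ at any point has $L^\ell$ norm $\preceq(u/b^d)^{1/2}\le n^{-c/2}$, for every fixed $\ell$. When at most $n$ records are used, the Lipschitz constant of this function is bounded by a power of $n$. A union bound over a grid of polynomial size, with $\ell$ large, gives uniform convergence to zero.

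So $\widetilde Q\ge0$ with probability tending to one. Its continuous part has bounded density and mass tending to $(1-1/k)P(S)$, and it puts mass $O(nr_n^d)=o(1)$ within $r_n$ of the data. Since $\widetilde Q(S)\xrightarrow{p}P(S)$, the atoms in $S$ have mass tending to $P(S)/k$.

**Step 6: The case $\sigma>d/2$.** Here $\mathbb EB-\rho=-(I-\Phi_H)\rho$. By (12), the bias is $\preceq H^\sigma\le n^{-1/2-c}$ for small $\eta$. Steps 3–5 apply with $u=n^{\eta-1}$ and $1/k=0$. ∎

### A.4 Continuity and Linearization of the Cox Functional

**Lemma 3.** *Fix $P\in\mathcal P^s$ and a Lipschitz Cox model. Let $R_n$ be random probability measures on $\mathcal Z$, and put $\nu=R_n-P$.*

*(a) If $\nu f\xrightarrow{p}0$ for every continuous $f$, then $U_{R_n}\to U_P$ and $J_{R_n}\to J_P$ locally uniformly, $\beta(R_n)\to\beta(P)$, and $\Sigma(R_n)\to\Sigma(P)$, all in probability.*

*(b) Suppose that $\nu\psi_P=O_p(n^{-1/2})$. Suppose also that, for events $E_n$ of probability tending to one,*
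$$\sup_{|f|\le1}\mathbb E[(\nu f)^2;E_n]\lesssim\delta_n^2:=n^{-1/2-c}.$$
*Then $\beta(R_n)-\beta(P)=\nu\psi_P+o_p(n^{-1/2})$.*

*Proof.* (a) By passing to subsequences, we may assume that $R_n\to P$ weakly almost surely. Under $P$, the time $Y$ has no atoms outside $S_\tau$, and $S_\tau$ is both open and closed. So $F_{R_n}$ and the $S^{(j)}_{R_n}$ converge uniformly in $y$ and locally uniformly in $\beta$. Their limits are continuous, and $S_P^{(0)}$ is bounded below because $P(S_\tau)>0$.

Hence $U_{R_n}$ and $J_{R_n}$ converge locally uniformly. Concavity of the partial likelihood and nonsingularity of $J_P$ give convergence of the root. Then $\xi_{R_n}$ converges uniformly to the continuous function $\xi_P$, which gives convergence of $\Sigma$.

(b) We may take $c\le1/2$. Evaluate everything at $\beta=\beta(P)$, and put
$$m_y=\mathbf 1(Y\ge y)e^{\beta^\top W}\{W-\overline W_P(y)\}.$$
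Then $\overline W_{R_n}(y)-\overline W_P(y)=\nu m_y/S^{(0)}_{R_n}(y)$, and therefore
$$U_{R_n}-\nu\xi_P=-\int\frac{\nu m_y}{S_P^{(0)}}\,d(F_{R_n}-F_P)+\int\frac{\nu m_y\,(S^{(0)}_{R_n}-S^{(0)}_P)}{S^{(0)}_{R_n}S^{(0)}_P}\,dF_{R_n}. \tag{15}$$

For a bounded function $v$, define
$$V_l(v)^2=\sum_I\big(\nu[v\,\mathbf 1\{Y\in I,\ D\notin S_\tau\}]\big)^2,$$
where $I$ ranges over the dyadic partition of $[0,1]$ of level $l$. Averaging the hypothesis over random signs on the intervals gives $\mathbb E[V_l(v)^2;E_n]\lesssim\delta_n^2$. At level $l_0=\lceil\log_2n\rceil$, it follows that
$$\sum_I\{(R_n+P)(Y\in I,\ D\notin S_\tau)\}^2=O_p(\delta_n^2). \tag{16}$$

The set $\{Y\ge y\}$ consists of $S_\tau$, at most one dyadic interval of each level up to $l_0$, and part of one finest interval. Thus $\sup_y|\nu m_y|$ and $\sup_y|S^{(0)}_{R_n}-S^{(0)}_P|$ are $O_p(\delta_n\log n)$. The second term in (15) is therefore $O_p(\delta_n^2\log^2n)$.

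The first term is a finite sum of expressions
$$\iint v(D)v'(D')\mathbf 1(Y\ge Y')\,\nu(dD)\,\nu(dD'),$$
with $v,v'$ bounded and $v'$ supported on events. The part with $D\in S_\tau$ factorizes and is $O_p(\delta_n^2)$. Classify the other pairs by the first dyadic level that separates $Y$ from $Y'$. Level $l\le l_0$ contributes at most $V_l(v)V_l(v')$, and the unseparated pairs are controlled by (16).

So (15) is $O_p(\delta_n^2\log^2n)=o_p(n^{-1/2})$. Integrating $J_{R_n}$ between $\beta(P)$ and $\beta(R_n)$ and using (a) completes the proof. ∎

### A.5 Proof of Theorem 3(i) (Above the threshold)

**Step 1: Construction.** Use kernels as in Section 3.2 with $\sigma=s+1$, and a cutoff $\chi$ that is a product of a function of $x$ and a function of $y$. Put $h_i=2^{-i}/L^2$, $\mathsf D_0=\Phi_{h_0}$, and $\mathsf D_i=\Phi_{h_i}-\Phi_{h_{i-1}}$ for $i\ge1$. With superscripts indicating the variable smoothed, define the standard sparse-grid smoother
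$$\Psi=\sum_{2^{pi+j}\le n^{1-\eta}}\mathsf D^x_i\,\mathsf D^y_j .$$
On $S_\tau$, omit the time factor and take $j=0$. On each stratum set $\widetilde Q=(1-\chi)P_n+\chi\Psi P_n$, and normalize as in Algorithm 1.

The kernel of $\Psi$ has $L^1$ norm $\preceq1$ and supremum $\preceq n^{1-\eta}$. Since $\|\mathsf D_i^x\mathsf D_j^y\rho\|_\infty\lesssim2^{-s\max(i,j)}$,
$$\|(I-\Psi)\rho\|_\infty\preceq n^{-s(1-\eta)/(p+1)}\le n^{-1/4-c}$$
for small $\eta$. Here we used $s>p/2-1\ge(p+1)/4$.

Bernstein's inequality gives $\Psi P_n\to\rho$ in probability, uniformly on the support of $\chi$. Hence, with probability tending to one, $\widetilde Q$ is positive and has bounded density apart from atoms of total mass $o_p(1)$. This proves the claim about $\mathrm{Copy}^X_n$.

For bounded $f$,
$$(\widetilde Q-P)f=(P_n-P)\{(1-\chi)f+\Psi(\chi f)\}-\int\chi f\,(I-\Psi)\rho .$$
So $Q$ satisfies the moment hypothesis of Lemma 3(b), on the event that $\widetilde Q$ is positive with mass at least $1/2$. So do $P_n$ and $\widehat P_{n,m}$.

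**Step 2: Calibration.** Let $f=v(x)v'(y)$ on one stratum, with both factors Lipschitz. Then $(\widetilde Q-P_n)f=-P_ng$, where
$$g=\sum_{2^{pi+j}>n^{1-\eta}}\mathsf D_i^x\mathsf D_j^y(\chi f).$$
The $(i,j)$ term has supremum $\preceq2^{-i-j}$. By (12), applied in $x$ for each fixed $y$, its $P$-integral is $\preceq2^{-i(s+1)-j}$. Therefore $\|g\|_\infty\to0$ and, for small $\eta$,
$$|Pg|\preceq n^{-(1-\eta)\min\{1,(s+1)/p\}}\le n^{-1/2-c}.$$
Hence $(\widetilde Q-P_n)f=o_p(n^{-1/2})$. On each stratum, the constant function and the coordinates of $\psi_P$ are finite sums of such products. It follows that $(Q-P_n)\psi_P=o_p(n^{-1/2})$.

**Step 3: Inference.** Lemma 3(b) gives $\beta(Q)-\beta(P_n)=o_p(n^{-1/2})$. The score bound follows because $\|J_Q\|\le\|W\|_\infty^2$. The lemma also gives
$$\beta(\widehat P_{n,m})-\beta(P)=(P_n-P)\psi_P+(\widehat P_{n,m}-Q)\psi_P+o_p(n^{-1/2}).$$
Given the data, the second term is an average of $m$ bounded centered i.i.d. vectors whose covariance tends to $\Sigma(P)$. By the conditional central limit theorem, the two terms are asymptotically independent and normal, with total covariance $s_{n,m}^2\Sigma(P)$. Lemma 3(a) now gives the level of the test.

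If $m/n\to\infty$, the second term is $o_p(n^{-1/2})$. Under the null, the two Wald statistics then differ by $o_p(1)$ and have a continuous limit law, so the decisions agree with probability tending to one. ∎

### A.6 Proof of Theorem 3(ii) (Below the threshold)

In this proof put $Q=\widehat P_{n,m}$. It inherits consistency and the vanishing copy rate from $\widehat P_n$, and $\mathrm{Copy}^X_n$ now refers to it.

For a law $R$ and a scalar feature $\varphi$, the score at zero is
$$\mathcal U_R(\varphi)=R[\varphi(X)M_R],\qquad M_R=\Delta-\Lambda_R(Y),\qquad d\Lambda_R(y)=\frac{dF_R(y)}{R(Y\ge y)}.$$
It is linear in $\varphi$, with $|\mathcal U_R(\varphi)|\le2\|\varphi\|_\infty$ and $|M_R|\le1/R(S_\tau)$.

**Step 1: Local uniformity.** Put $\varphi_1(x)=x_1$. Let $\mathcal O\subset\mathcal P^s$ be the open set of laws with $\mathcal U_P(\varphi_1)\ne0$ and $P(S_\tau)>1/2$. It is nonempty: take a density proportional to $1+x_1$ on events and constant on each other stratum. For $P\in\mathcal O$ we have $\Lambda_P(1)<1$, so $P[\Delta M_P]>0$.

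For $P\in\mathcal O$ and Lipschitz $\varphi\notin\operatorname{span}\{1,\varphi_1\}$, define
$$c_P(\varphi)=\mathcal U_P(\varphi)/\mathcal U_P(\varphi_1),\qquad \varphi^P=\varphi-c_P(\varphi)\varphi_1 .$$
The feature $\varphi^P$ is nonconstant, so its information is positive, and its Cox coefficient under $P$ is zero.

Suppose that the theorem fails. Then for every such pair $(P,\varphi)$, the test with feature $\varphi^P$ accepts with probability bounded away from zero for large $n$. We have $|\mathcal U_Q(\varphi^P)|\le\|\varphi^P\|_\infty^2|\beta(Q)|$, and $\Sigma(Q)$ converges by Lemma 3(a). So every pair belongs to one of the sets
$$E_l=\big\{(P,\varphi):\ \Pr\nolimits_P\{\sqrt n\,|\mathcal U_Q(\varphi^P)|\le l\}\ge1/l\ \text{ for all }n\ge l\big\},\qquad l\in\mathbb N.$$
These sets are relatively closed, as in Lemma 1. By Baire's theorem, some $E_l$ contains a neighborhood of a pair $(P,\varphi_0)$. Fix this $l$ and this pair.

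**Step 2: Hidden perturbations move the null.** Choose $\kappa'<1/(2s+2)$ with
$$\kappa'>\max\{\kappa,\ 1/p,\ 2/(p+4s)\}.$$
This is possible because $2s+2<p$ and $p>4$. Partition $[0,1]^p$ into cubes of side $h\asymp n^{-\kappa'}$, carrying copies $\zeta_j$ of a nonzero bump $\zeta\in C_c^\infty((0,1)^p)$.

For $\lambda\in\{1,\dots,l+1\}$, apply Lemma 2 with $\alpha_j=\Delta\,\zeta_j(X)$ and $a=\lambda h^s/\log n$. Put
$$f_\varepsilon=\frac h{\log n}\sum_j\varepsilon_j\zeta_j,\qquad\delta_n=\frac{h^{s+1}}{\log^2n}.$$
Then $h^{p/2}\le n^{-1/2}=o(\delta_n)$. For large $n$, all pairs $(P_\varepsilon,\varphi_0+f_\varepsilon)$ lie in $E_l$.

For each fixed bounded $v$, both $(P_\varepsilon-P)v$ and $P(f_\varepsilon v)$ have first absolute moment $O(h^{p/2}\|v\|_\infty)$ under the prior. Also, $\Lambda_{P_\varepsilon}$ has a uniformly bounded density. For a fixed feature $\varphi$, with $m_y$ as in Lemma 3 but at $\beta=0$,
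$$\mathcal U_{P_\varepsilon}(\varphi)-\mathcal U_P(\varphi)=(P_\varepsilon-P)[\Delta\{W-\overline W_P(Y)\}]-\int(P_\varepsilon-P)m_y\,d\Lambda_{P_\varepsilon}(y)=O_p(h^{p/2}).$$
In the same way,
$$P[f_\varepsilon M_{P_\varepsilon}]=P[f_\varepsilon\Delta]-\int P[f_\varepsilon\mathbf 1(Y\ge y)]\,d\Lambda_{P_\varepsilon}(y)=O_p(h^{p/2}).$$
Consequently,
$$(1+x_\varepsilon)\,\mathcal U_{P_\varepsilon}(f_\varepsilon)=\lambda\delta_n\sum_jP[\Delta\zeta_j^2M_{P_\varepsilon}]+O_p(h^{p/2}).$$
Since $M_{P_\varepsilon}\to M_P$ uniformly, we conclude that
$$c_{P_\varepsilon}(\varphi_0+f_\varepsilon)=c_P(\varphi_0)+\delta_n\{\lambda c_*+o_p(1)\},\qquad c_*=\frac{P[\Delta M_P]\int\zeta^2}{\mathcal U_P(\varphi_1)}\ne0 .$$

Define
$$T_n(\varepsilon)=\frac1{\delta_n}\Big\{\frac{\mathcal U_Q(\varphi_0+f_\varepsilon)}{\mathcal U_Q(\varphi_1)}-c_P(\varphi_0)\Big\}.$$
By Lemmas 2(a) and 3(a), $\mathcal U_Q(\varphi_1)\xrightarrow{p}\mathcal U_P(\varphi_1)$. Membership in $E_l$ therefore implies that, under the mixture indexed by $\lambda$,
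$$\Pr\{|T_n(\varepsilon)-\lambda c_*|<|c_*|/3\}\ge1/l-o(1). \tag{17}$$

**Step 3: A generator that does not copy cannot follow the null.** By Lemma 2(a), (17) remains true if the data are drawn from $P^n$ and $\varepsilon$ is then drawn from its posterior. Couple $\varepsilon$ with uniform signs $\varepsilon'$ that are independent of the data and $Q$, so that $\varepsilon_j\ne\varepsilon_j'$ with conditional probability $|\mu_j|/2$.

With probability tending to one, $|M_Q|\le2$. Lemma 2(b) then gives
$$\mathbb E\big\{|\mathcal U_Q(f_\varepsilon-f_{\varepsilon'})|\ \big|\ \text{data},Q\big\}\lesssim\frac h{\log n}\sum_j|\mu_j|\,Q|\zeta_j|\lesssim\delta_n\big\{\mathrm{Copy}^X_n(\sqrt p\,h)+nh^p+a^2\big\}.$$
This is $o_p(\delta_n)$, because $\sqrt p\,h\le n^{-\kappa}$ for large $n$. Thus $T_n(\varepsilon)-T_n(\varepsilon')=o_p(1)$, and
$$\Pr\{|T_n(\varepsilon')-\lambda c_*|<|c_*|/2\}\ge1/l-o(1),\qquad\lambda=1,\dots,l+1 .$$
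The law of $T_n(\varepsilon')$ does not depend on $\lambda$, and these $l+1$ events are disjoint. Their probabilities sum to more than one for large $n$, which is a contradiction. ∎
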